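\documentclass[12pt, onecolumn]{IEEEtran}

\usepackage{amsmath}
\usepackage{amsfonts}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\dSI}{d_{\textsf{SI}}}

\begin{document}

\title{Code Design with Causal Side Information\\ at the Encoder: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Codes over Shannon's \emph{associated} channel are considered for the
finite-input AWGN channel with finite-alphabet i.i.d. interference
known causally at the encoder. Farmanbar, Oveis Gharan, and Khandani
identified the distance that governs the error probability of a
fixed code at high SNR. For binary input, they showed that two
symbols of the associated channel, a nonzero distance apart, give a
distance spectrum as good as the whole alphabet does. A short,
self-contained proof of this result is given. The error probability
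is bounded by integrating the minimum of two likelihoods, and for
codewords at nonzero distance a weighted version of the same integral
shows that the order of the bound is exact. Two symbols at nonzero
distance are written down by a parity rule, without induction.
\end{abstract}

\section{Introduction}
A transmitter knows the interference affecting its own signal in
problems such as information embedding \cite{Chen01} and
multi-antenna broadcasting \cite{Caire03}. Costa \cite{Costa83}
proved that Gaussian interference known in advance costs no capacity
on the additive white Gaussian noise (AWGN) channel. For a channel
state that is revealed causally, Shannon \cite{Shan58} showed that
capacity can be reached by coding over an \emph{associated} channel,
whose input symbols are the functions from states to channel inputs.
The number of these symbols is exponential in the number of states.

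Farmanbar, Oveis Gharan, and Khandani \cite{FOK} studied code design
over this alphabet for the AWGN channel with discrete interference.
Their main result is that, for binary input and high SNR, the design
problem reduces to that of ordinary binary codes under the Hamming
distance. It has three parts.
\begin{enumerate}
\item \emph{The design criterion} \cite[eq. (7) and appendix I]{FOK}.
The pairwise error probability is controlled by a distance $\dSI$.
The derivation splits the error event according to the nearest
noiseless outputs in each coordinate, drops a correction term by a
high-SNR approximation, and bounds the resulting pieces. Tightness is
argued by integrating over a small cube inside one piece.
\item \emph{Nonzero distance} \cite[lemma 1]{FOK}. For binary input,
some two symbols are a nonzero distance apart. The proof builds
disjoint multi-sets by induction on the number of interference
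levels, as in \cite[theorem 2]{FK}.
\item \emph{Two symbols suffice} \cite[theorem 1]{FOK}. For binary
input, every code can be rewritten over a farthest pair of symbols
without decreasing any distance between codewords.
\end{enumerate}

In this paper, we prove all three parts. The simplification is in the
first two, which take up nearly all of the original argument, and for
which we know of no earlier proofs other than those just described.
For the first, one chain of inequalities gives the upper bound, and a
second gives tightness at nonzero distance. Both concern the exact
error probability, and neither needs a decomposition or a geometric
description of the error region. The second part becomes the remark
that one of two consecutive integers is even and the other is odd.
The third part was already short. We keep the replacement rule of
\cite{FOK} and state its proof as one inequality, which does not
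depend on the second part.

The tools are classical. Matching a union bound with a bound from a
closest pair of signals is Forney's method for intersymbol
interference \cite{Forney72a}, \cite{Forney72b}. The reduction of a
test between finite families of distributions to tests between pairs
is standard; see, e.g., \cite{MSW}. Weighting the two kinds of error
goes back to Neyman and Pearson \cite{NP33}. The parity rule is a
finite-input form of the idea behind modulo precoding \cite{Tom71},
\cite{HM72} and quantization index modulation \cite{Chen01}. No
result of these papers is assumed below.

Section \ref{model} fixes the notation. We prove the design criterion
in section \ref{code} and treat binary input in section \ref{binary}.
Section \ref{general} covers non-additive interference, and section
\ref{conclude} concludes. An example in the appendix shows why
pairwise tightness requires nonzero distance.

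\section{The Channel Model} \label{model}
The channel is
\begin{equation} \label{channel}
Y = X + S + N.
\end{equation}
The input $X$ lies in a set $\mathcal{X}$ of $M$ real numbers. The
interference $S$ lies in a set $\mathcal{S}$ of $q$ real numbers and
is i.i.d., with $p(s)>0$ for each $s\in\mathcal{S}$. The noise is
i.i.d. Gaussian with mean zero and variance $\sigma^2$. Message,
interference, and noise are independent.

Let $\mathcal{T}$ be the set of all $M^q$ functions
$t:\mathcal{S}\to\mathcal{X}$. A code of length $n$ assigns a
codeword $\mathbf{t}=(t_1,\ldots,t_n)\in\mathcal{T}^n$ to each
message. At time $i$, the encoder sees $s_i$ and transmits
$t_i(s_i)$. The distances of \cite{FOK} between symbols and between
codewords are
\begin{equation} \label{distance}
\dSI(t,r)=\min_{s,s'\in\mathcal{S}}|t(s)+s-r(s')-s'|,
\qquad
\dSI^2(\mathbf{t},\mathbf{r})=\sum_{i=1}^n \dSI^2(t_i,r_i).
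\end{equation}
As in \cite{FOK}, high SNR means that $\sigma\to0$ while the
alphabets, $p$, and the code stay fixed.

We write $Q(z)$ for the probability that a standard normal variable
exceeds $z$, and $\phi_a$ for the Gaussian density on $\mathbb{R}^n$
with mean $a$ and covariance $\sigma^2 I$. We use two textbook facts
about a pair of points with $\|a-b\|=2\sigma z$:
\begin{align}
\int\min(\phi_a,\phi_b) &= 2Q(z), \label{G1}\\
\int\min(\phi_a,\epsilon^2\phi_b)
&\ge Q\left(z+\frac{\ln(1/\epsilon)}{z}\right)
=(\epsilon+o(1))\,Q(z). \label{G2}
\end{align}
In (\ref{G2}), $z>0$, the number $\epsilon>0$ is fixed, and $o(1)$
refers to $z\to\infty$. To check them, note that under $\phi_a$ we
have $\ln(\phi_b/\phi_a)=2zZ-2z^2$ with $Z$ standard normal. For
$z>0$, the set $\{\phi_a\le\epsilon^2\phi_b\}$ therefore has
$\phi_a$-probability $Q(z+\ln(1/\epsilon)/z)$. This gives the
inequality in (\ref{G2}). With $\epsilon=1$ and symmetry it gives
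(\ref{G1}), which is trivial for $z=0$. The last equality in
(\ref{G2}) follows from $Q(z)\sim e^{-z^2/2}/(z\sqrt{2\pi})$.

\section{The Code Design Criterion} \label{code}
Let $f$ and $g$ be the densities of the received vector when
$\mathbf{t}$ and $\mathbf{r}$ are sent, respectively. Counting ties
as errors, as in \cite{FOK}, the pairwise error probability of
maximum likelihood decoding is
\begin{equation}
P=\Pr\{\mathbf{t}\to\mathbf{r}\}=\int_{\{f\le g\}} f .
\end{equation}
Put $C=2q^{2n}$ and $\rho=(\min_s p(s))^n$.

\begin{theorem} \label{criterion}
Let $M$ be arbitrary, let $\mathbf{t},\mathbf{r}\in\mathcal{T}^n$,
and put $z=\dSI(\mathbf{t},\mathbf{r})/(2\sigma)$. Then
$P\le C\,Q(z)$ for every $\sigma>0$. If
$\dSI(\mathbf{t},\mathbf{r})>0$, then $P=\Theta(Q(z))$ as
$\sigma\to0$.
\end{theorem}

\begin{IEEEproof}
The sets of noiseless outputs of the two codewords are the Cartesian
products
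\[
\mathcal{A}=\prod_{i=1}^n\{t_i(s)+s:s\in\mathcal{S}\},\qquad
\mathcal{B}=\prod_{i=1}^n\{r_i(s)+s:s\in\mathcal{S}\}.
\]
Each has at most $q^n$ points, and the Euclidean distance between the
two sets is $\dSI(\mathbf{t},\mathbf{r})$. The densities $f$ and $g$
are averages of the Gaussians centered at these points, with all
weights at least $\rho$. Hence
\begin{equation} \label{sandwich}
\rho\max_{a\in\mathcal{A}}\phi_a\le f\le\max_{a\in\mathcal{A}}\phi_a,
\qquad
\rho\max_{b\in\mathcal{B}}\phi_b\le g\le\max_{b\in\mathcal{B}}\phi_b.
\end{equation}

Let $P'=\int_{\{f>g\}}g$. The upper bounds in (\ref{sandwich}) give
$\min(f,g)\le\max_{a,b}\min(\phi_a,\phi_b)$. So, by (\ref{G1}),
\begin{equation} \label{upper}
P+P'=\int\min(f,g)
\le\sum_{a\in\mathcal{A},\,b\in\mathcal{B}}\int\min(\phi_a,\phi_b)
\le C\,Q(z).
\end{equation}
This proves the first claim.

For the second, take a closest pair $a\in\mathcal{A}$,
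$b\in\mathcal{B}$, and note that $z\to\infty$. For fixed
$\epsilon>0$, the lower bounds in (\ref{sandwich}) and (\ref{G2})
give
\begin{equation} \label{lower}
P+\epsilon^2P'\ge\int\min(f,\epsilon^2g)
\ge\rho\int\min(\phi_a,\epsilon^2\phi_b)
\ge(\rho\epsilon+o(1))\,Q(z).
\end{equation}
Since $P'\le C\,Q(z)$ by (\ref{upper}), we get
$P\ge(\rho\epsilon-C\epsilon^2+o(1))\,Q(z)$. For $\epsilon=\rho/(2C)$,
the constant $\rho\epsilon-C\epsilon^2$ is positive.
\end{IEEEproof}

The same bounds apply to a whole code. Suppose that it has $L\ge2$
equiprobable messages, minimum distance $d_{\min}\ge0$, and error
probability $P_e$ under maximum likelihood decoding. Then, for every
$\sigma>0$,
\begin{equation} \label{whole}
\frac{2\rho}{L}\,Q\left(\frac{d_{\min}}{2\sigma}\right)
\le P_e\le (L-1)\,C\,Q\left(\frac{d_{\min}}{2\sigma}\right).
\end{equation}
The right side is the union bound. For the left side, take two
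messages whose codewords are at distance $d_{\min}$. Their decision
regions are disjoint, so their conditional error probabilities add up
to at least $\int\min(f,g)$. By (\ref{sandwich}) and (\ref{G1}), this
is at least $2\rho\,Q(d_{\min}/(2\sigma))$. Thus, for given $n$ and
$L$, the best order of error probability at high SNR is obtained
exactly by maximizing $d_{\min}$.

\section{The Binary Channel} \label{binary}
In this section, $\mathcal{X}=\{x_1,x_2\}$ and $\Delta=x_2-x_1>0$,
while $\mathcal{S}$ is any finite set of reals. Let
\[
D=\max_{t,r\in\mathcal{T}}\dSI(t,r).
\]

\begin{lemma} \label{parity}
For binary input, $D>0$.
\end{lemma}

\begin{IEEEproof}
For each $s$, the integers $\lfloor(x_1+s)/\Delta\rfloor$ and
$\lfloor(x_2+s)/\Delta\rfloor$ are consecutive. Let $t(s)$ be the
input that gives the even one and $r(s)$ the input that gives the odd
one. Then $t(s)+s\ne r(s')+s'$ for all $s,s'$, so $\dSI(t,r)>0$.
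\end{IEEEproof}

Take any distinct $u_1,u_2\in\mathcal{T}$ with $\dSI(u_1,u_2)=D$, and
any $s_0\in\mathcal{S}$. Following \cite{FOK}, set $\hat t=u_1$ if
$t(s_0)=u_1(s_0)$, and $\hat t=u_2$ otherwise. Applying this rule in
each coordinate turns a codeword $\mathbf{t}$ into a codeword
$\hat{\mathbf{t}}\in\{u_1,u_2\}^n$. Let $d_H$ denote the Hamming
distance.

\begin{theorem} \label{two}
For binary input and all $\mathbf{t},\mathbf{r}\in\mathcal{T}^n$,
\begin{equation} \label{reduction}
\dSI^2(\mathbf{t},\mathbf{r})
\le \dSI^2(\hat{\mathbf{t}},\hat{\mathbf{r}})
= D^2\,d_H(\hat{\mathbf{t}},\hat{\mathbf{r}}).
\end{equation}
Hence rewriting a code over $\{u_1,u_2\}$ decreases none of the
distances in its spectrum.
\end{theorem}

\begin{IEEEproof}
There are only two inputs, so $\hat t=\hat r$ forces $t(s_0)=r(s_0)$
and thus $\dSI(t,r)=0$. Therefore, for all symbols $t$ and $r$,
\[
\dSI(t,r)\le D\cdot\mathbf{1}\{\hat t\ne\hat r\}=\dSI(\hat t,\hat r).
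\]
Square and sum over the coordinates.
\end{IEEEproof}

This completes the proof of the main result of \cite{FOK}. In terms
of error probability, let $h$ be the largest minimum Hamming distance
of a binary code with length $n$ and $L$ codewords, where
$2\le L\le2^n$. By (\ref{reduction}), the largest minimum distance of
a code of the same length and size over $\mathcal{T}$ is $D\sqrt h$,
and the best binary code, written over $\{u_1,u_2\}$, attains it. By
(\ref{whole}), this code has
$P_e=\Theta(Q(D\sqrt h/(2\sigma)))$, and no code of that length and
size over $\mathcal{T}$ has an error probability of smaller order. By
lemma \ref{parity}, this error probability tends to zero.

\subsection{Comparison with the Interference-Free Channel}
Without interference, the two inputs are at distance $\Delta$. Taking
$s=s'$ in (\ref{distance}) shows that $D\le\Delta$, and
\cite[theorem 2]{FOK} determines when equality holds. The parity rule
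also gives the worst case, although this is not needed above.

\begin{theorem} \label{worst}
For binary input and $q$ interference levels, $D\ge\Delta/q$.
Equality holds for
$\mathcal{S}=\{0,\Delta/q,\ldots,(q-1)\Delta/q\}$.
\end{theorem}

\begin{IEEEproof}
Modulo $\Delta$, the noiseless outputs $x+s$ occupy at most $q$
points of a circle of length $\Delta$, so they miss an open arc of
length $\Delta/q$. Translating $\mathcal{X}$ changes no distance, so
we may center this arc at $0$. Every noiseless output is then at
least $\Delta/(2q)$ away from every multiple of $\Delta$. For the
symbols $t,r$ of lemma \ref{parity}, a multiple of $\Delta$ lies
between $t(s)+s$ and $r(s')+s'$ for all $s,s'$. Hence
$\dSI(t,r)\ge\Delta/q$.

For the stated $\mathcal{S}$, the $2q$ noiseless outputs form an
arithmetic progression with step $\Delta/q$. Two symbols at nonzero
distance differ at every $s$, so they divide this progression between
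them. Some two neighboring terms then belong to different symbols,
which gives $D\le\Delta/q$.
\end{IEEEproof}

\section{A More General Channel Model} \label{general}
The channel $Y=F(X,S)+N$, with an arbitrary real function $F$ on
$\mathcal{X}\times\mathcal{S}$, is also considered in \cite{FOK}.
Replace $t(s)+s$ by $F(t(s),s)$, and likewise for $r$, in
(\ref{distance}) and in the definitions of $\mathcal{A}$ and
$\mathcal{B}$. The proofs of theorem \ref{criterion}, of
(\ref{whole}), and, for binary input, of theorem \ref{two} then hold
unchanged, since none of them uses additivity or lemma \ref{parity}.
Lemma \ref{parity} and theorem \ref{worst} do use additivity, and
they fail when $F$ is constant.

\section{Conclusion} \label{conclude}
We gave a short proof that high-SNR code design over the associated
channel, for binary input and finite-alphabet additive interference,
reduces to binary code design under the Hamming distance. The design
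criterion follows from the two chains (\ref{upper}) and
(\ref{lower}), and the existence of two distinguishable symbols
follows from parity. The parity rule also shows that $q$ known
interference levels reduce the best distance between two symbols by a
factor of at most $q$, and that this factor can occur.

\appendices
\section{An example showing that pairwise tightness needs nonzero
distance}
Let $n=1$ and $\mathcal{X}=\mathcal{S}=\{-1,+1\}$, with equiprobable
interference. Take $t(s)=-s$ and $r(s)=1$. Then $f=\phi_0$ and
$g=(\phi_0+\phi_2)/2$. Here $\dSI(t,r)=0$, so $Q(z)=1/2$. However,
$f(y)\le g(y)$ holds exactly when $y\ge1$, and so
$\Pr\{t\to r\}=Q(1/\sigma)\to0$. The hypothesis in the second claim
of theorem \ref{criterion} therefore cannot be removed. The upper
bound, which is the statement made in \cite[eq. (7)]{FOK}, and both
bounds in (\ref{whole}) hold at distance zero as well.

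\end{document}
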